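# An elementary verification of the threshold policy for sediment replenishment with uniform jumps, and its exceptional case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Tsujimura, Hamagami, Yaegashi, and Yoshioka studied a one-dimensional sediment replenishment problem with uniformly distributed flushing jumps and Poisson observation times. Their main theorem assumes that a system of four scalar equations has a unique solution with threshold in $(0,1)$. It concludes that an explicit function solves the Hamilton-Jacobi-Bellman (HJB) equation, that this function is the value function, and that the threshold control is optimal. We give a short proof that uses one-variable calculus and a telescoping sum, with no stochastic calculus. The statement needs one correction: the threshold must be a simple root of an associated scalar equation. This excludes at most one value of the fixed cost when the other parameters are given. The excluded case does occur, and all three conclusions fail in it. The proof therefore covers every case in which the original statement is true.

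## 1. Introduction

This paper aims to give a short and complete proof of the optimality result of Yoshioka et al. [1, Proposition 2], with the one correction that its statement requires. We describe the problem, then the available methods, and then what is added here.

### 1.1 Problem background

Below a dam, floods remove sediment that the river can no longer replace. In the model of [1], a manager inspects the reach at random times and may refill it, paying a fixed and a proportional cost. Time spent with no sediment is penalized.

The full model also includes algae and is treated numerically in [1]. The optimality theorem concerns the reduction with no algae and uniformly distributed jumps. It provides an exact value function, discontinuous at the empty state, which serves there as a benchmark for the numerical scheme. We consider this reduction only.

### 1.2 Mathematical background

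The proof in [1, Appendix C] has two parts. The first postulates a threshold form for the minimizer in the HJB equation, differentiates the nonlocal term, solves two differential equations, and matches constants. The second, modeled on Wang [2] and Yoshioka [3], applies Itô's formula with compensated martingales for the floods and the observations.

The first part imposes indifference between the two actions at the threshold. It does not check that the postulated action is the better one on each side of it [1, Eqs. (57) and (70)]. We know of no other proof of the theorem. The exact solution of the later ergodic model [4] allows replenishment only at the empty state, and the Poissonian inventory problem of Pérez et al. [5] concerns barrier policies in a different model.

Our probabilistic tools are classical. Reducing a jump control problem to its event times goes back to work such as that of Lippman [6] and Serfozo [7]; see also Feinberg [8]. Writing a difference of costs as a sum of one-step losses is known as the performance difference lemma [9]. Lange and Ralph [10] recently gave a general verification theory for Poisson stopping that avoids generator equations. We prove directly the little that we need of these ideas.

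### 1.3 Objectives and contributions

The proof has three steps.

1. The candidate satisfies the linear equation of the threshold control, because the residual starts from zero and has zero derivative.
2. One integration by parts determines where replenishment is profitable.
3. A telescoping sum gives the exact excess cost of an arbitrary control.

Steps 1 and 3 replace the two parts of the earlier proof. They need neither Itô's formula nor compensated processes. Step 3 uses no regularity beyond boundedness and measurability, so the jump at the empty state and the kink at the threshold need no special treatment.

Step 2 supplies the missing comparison of actions and is, to our knowledge, new. It also reveals a double-root case in which the statement of [1] is false. We prove the statement in all other cases, and give an explicit inequality that guarantees its hypotheses.

Section 2 contains the model and the results, Section 3 two examples, and Section 4 the conclusions. Appendix A contains the entire proof of the main result. Appendices B and C prove the two supplementary results.

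## 2. Mathematical model

### 2.1 Storage dynamics

Fix positive constants $\delta,\lambda,\Lambda,c,d$. Write $\chi$ for an indicator and $a^+=\max\{a,0\}$. The storage $X_t$ takes values in $[0,1]$. Floods arrive according to a Poisson process of rate $\lambda$, with independent sizes uniformly distributed on $(0,1)$. A flood of size $z$ changes the storage from $x$ to $(x-z)^+$.

### 2.2 Sediment replenishment

Observations occur at the times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate $\Lambda$. At $\tau_k$ the manager sees $X_{\tau_k}$ and sets

$$X_{\tau_k+}=X_{\tau_k}+\eta_k,\qquad \eta_k\in\{0,\,1-X_{\tau_k}\}. \tag{1}$$

A control $\eta=(\eta_k)_{k\ge1}$ is admissible if each $\eta_k$ is a measurable function of $X_0$ and $(\tau_j,X_{\tau_j})_{j\le k}$. Between floods and observations the storage is constant.

### 2.3 Hamilton-Jacobi-Bellman equation

The objective and the value function are

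$$\phi(x,\eta)=\mathbb E^x\Big[\int_0^\infty e^{-\delta s}\chi_{\{X_s=0\}}\,ds+\sum_{k\ge1}e^{-\delta\tau_k}\big(c\eta_k+d\chi_{\{\eta_k>0\}}\big)\Big],\qquad \Phi(x)=\inf_\eta\phi(x,\eta), \tag{2}$$

where the infimum is over admissible controls. The HJB equation for a function $\psi$ on $[0,1]$ is [1, Eq. (20)]

$$\delta\psi+\lambda(\psi-P\psi)+\Lambda\Big(\psi-\min_{a\in\{0,1-x\}}\big\{\psi(x+a)+ca+d\chi_{\{a>0\}}\big\}\Big)=\chi_{\{x=0\}}, \tag{3}$$

with

$$P\psi(x)=\int_0^1\psi\big((x-z)^+\big)\,dz=\int_0^x\psi(s)\,ds+(1-x)\psi(0). \tag{4}$$

The threshold control at level $\bar x\in(0,1)$ is the admissible control

$$\eta_k^*=(1-X_{\tau_k})\,\chi_{\{X_{\tau_k}\le\bar x\}}. \tag{5}$$

### 2.4 Analysis of the exact solution

Set

$$q=\delta+\lambda+\Lambda,\qquad \beta=\frac{\lambda}{\delta+\lambda},\qquad \gamma=\frac\lambda q,\qquad b=\frac{c\Lambda}{\lambda},\qquad K(x)=c(1-x)+d.$$

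The system of [1, Eq. (24)] for the unknowns $(\Phi_0,\Phi_{+0},\Phi_1,\bar x)\in\mathbb R^3\times(0,1)$ is

$$\begin{aligned}
q\Phi_{+0}-\lambda\Phi_0&=\Lambda(\Phi_1+c+d),\\
(\delta+\Lambda)\Phi_0&=\Lambda(\Phi_1+c+d)+1,\\
(\Phi_{+0}-\Phi_0-b)e^{\gamma\bar x}+\Phi_0-\Phi_1+b&=K(\bar x),\\
(\Phi_0-\Phi_1)\big(1-e^{\beta(\bar x-1)}\big)&=K(\bar x).
\end{aligned} \tag{6}$$

A solution defines the bounded candidate of [1, Eq. (23)],

$$\bar\Phi(x)=\begin{cases}\Phi_0 & (x=0),\\ (\Phi_{+0}-\Phi_0-b)e^{\gamma x}+\Phi_0+b & (0<x\le\bar x),\\ \Phi_0-(\Phi_0-\Phi_1)e^{\beta(x-1)} & (\bar x<x\le1).\end{cases} \tag{7}$$

The first proposition is the main result.

***Proposition 1***

*Assume that (6) has exactly one solution with $\bar x\in(0,1)$, and that*

$$\bar\Phi'(\bar x-)\ne-c. \tag{8}$$

*Then $\bar\Phi$ is continuous on $(0,1]$ and satisfies (3) at every point of $[0,1]$. Moreover, $\bar\Phi=\Phi$ and the control (5) is optimal.*

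This is Proposition 2 of [1] with condition (8) added. The next result shows that no valid case is lost by adding it.

***Proposition 2***

*Suppose that a solution of (6) with $\bar x\in(0,1)$ violates (8). Then, at every $x\in(0,\bar x)$, the function $\bar\Phi$ fails to satisfy (3), and*

$$\Phi(x)<\bar\Phi(x)=\phi(x,\eta^*).$$

*For given $\delta,\lambda,\Lambda,c$, such a solution exists for at most one value of $d$.*

Section 3.2 gives parameters for which (6) is uniquely solvable and (8) fails. The last result provides a sufficient condition that can be checked without solving (6).

***Proposition 3***

*Both assumptions of Proposition 1 hold if*

$$(\delta+\lambda+\Lambda)(c+d)<e^\beta-1. \tag{9}$$

***Remark 1***

As observed in [1, Remark 3], the system (6) reduces to one equation. We write it as $H(\bar x)=0$, where

$$f(x)=\Big(\frac1q+b\Big)e^{\gamma x}-b,\qquad H(x)=f(x)\big(e^{\beta(1-x)}-1\big)-K(x). \tag{10}$$

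Appendix A rederives this reduction and shows that (8) means $H'(\bar x)\neq0$. Inequality (9) appears in [1, Remark 3] as a condition for the existence of a root. Uniqueness is obtained there under a further smallness condition on $c/d$, which Proposition 3 removes.

## 3. Examples

### 3.1 The benchmark parameters

The benchmark of [1] has $\delta=0.1$, $\lambda=0.2$, $\Lambda=0.25$, $c=0.35$, and $d=0.3$. Here (9) reads $0.3575<e^{2/3}-1$, which holds. The reference solution used there is therefore the value function.

### 3.2 A unique solution that is not optimal

Take $\delta=\lambda=1$, $\Lambda=2$, and $c=1/6$, so that $\beta=1/2$ and $f(x)=\frac7{12}e^{x/4}-\frac13$. Put

$$x_*=4\ln\frac87\in(0,1),\qquad t=\frac{1-x_*}{2},\qquad d=\frac{e^t-1-t}{3}>0.$$

Numerically, $x_*\approx0.5341$ and $d\approx0.00979$. Then $f(x_*)=1/3$, $f'(x_*)=c$, and

$$H(x_*)=\frac{e^t-1}{3}-\frac t3-d=0.$$

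By (15) below, $H'$ has the sign of $c-f'$, which is positive before $x_*$ and negative after it. Hence $x_*$ is the only zero of $H$, and (6) has exactly one solution. The hypothesis of [1, Proposition 2] is thus satisfied. However, $\bar\Phi'(x_*-)=-f'(x_*)=-c$, so its conclusions fail by our Proposition 2.

## 4. Conclusions

For the one-dimensional model with uniform jumps, the threshold control is optimal when its level is the only zero of $H$ in $(0,1)$ and that zero is simple. A double zero is a real exception, and (9) rules it out. The telescoping argument does not depend on the jump distribution, whereas the sign argument uses uniformity. We make no claim about other jump distributions or about the coupled sediment-algae model.

## Appendices

### Appendix A: Proof of Proposition 1

#### A.1 The equation of the threshold control

This step applies to any solution of (6). Put $D=\Phi_0-\Phi_1$. Subtracting the first equation of (6) from the second, and the fourth from the third, shows that (6) is equivalent to

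$$\Phi_0-\Phi_{+0}=\frac1q,\qquad \delta\Phi_0+\Lambda(D-c-d)=1,\qquad D=f(\bar x)+K(\bar x)=f(\bar x)e^{\beta(1-\bar x)}. \tag{11}$$

The last equality says $H(\bar x)=0$, and the others determine $D,\Phi_0,\Phi_{+0}$ from $\bar x$. Thus the solutions of (6) correspond bijectively to the zeros of $H$ in $(0,1)$.

Define

$$u=\Phi_0-\bar\Phi,\qquad g=\bar\Phi-\bar\Phi(1)-K=D-u-K.$$

The function $g$ is the gain from replenishing. By (7) and (11),

$$u(0)=0,\qquad u=f\ \text{ on }(0,\bar x],\qquad u(x)=f(\bar x)e^{\beta(x-\bar x)}\ \text{ on }[\bar x,1]. \tag{12}$$

In particular, $\bar\Phi$ is continuous on $(0,1]$ and $g(\bar x)=0$. The definition of $f$ gives $qf'=\lambda f+\Lambda c$, that is,

$$(\delta+\lambda)(f'-\beta f)=\Lambda(c-f'). \tag{13}$$

We claim that

$$\delta\bar\Phi+\lambda(\bar\Phi-P\bar\Phi)+\Lambda g\chi_{\{x\le\bar x\}}=\chi_{\{x=0\}}\quad\text{on }[0,1]. \tag{14}$$

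By (4), the left-hand side is

$$R(x)=\delta\Phi_0-(\delta+\lambda)u(x)+\lambda\int_0^xu(s)\,ds+\Lambda g(x)\chi_{\{x\le\bar x\}}.$$

By (11), $R(0)=1$. At the origin, $u$ jumps up by $1/q$ and $g$ jumps down by $1/q$, so $R(0+)=0$. On $(0,\bar x)$ we have $g'=c-f'$, so $R'=0$ by (13). On $(\bar x,1)$ we have $u'=\beta u$, so again $R'=0$. Since $g(\bar x)=0$, the function $R$ is continuous on $(0,1]$. It therefore vanishes there, which proves (14).

#### A.2 The sign of the gain

Differentiating $H$ and using (13) gives

$$H'=(f'-\beta f)e^{\beta(1-x)}+c-f'=m\,(c-f'),\qquad m(x)=1+\frac{\Lambda}{\delta+\lambda}e^{\beta(1-x)}. \tag{15}$$

Condition (8) says $f'(\bar x)\ne c$, so $\bar x$ is a simple zero of $H$. It is the only zero in $(0,1)$, and $H(1)=-d<0$. Hence $H'(\bar x)<0$, and $H>0$ on $(0,\bar x)$.

On $(0,\bar x)$ we have $g'=H'/m$. Since $g(\bar x)=H(\bar x)=0$, integration by parts yields

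$$g(x)=\frac{H(x)}{m(x)}+\int_x^{\bar x}H(s)\Big(\frac1m\Big)'(s)\,ds>0\qquad(0<x<\bar x), \tag{16}$$

because $1/m$ is positive and increasing. Also, $g(0)=g(0+)+1/q>0$.

Next, $H'(\bar x)<0$ means $f'(\bar x)>c$, and then (13) gives $\beta f(\bar x)>f'(\bar x)>c$. By (12), $u'>c$ on $(\bar x,1)$. Thus $g'=c-u'<0$ there, and $g<0$ on $(\bar x,1]$. Altogether,

$$g\chi_{\{x\le\bar x\}}=g^+\quad\text{on }[0,1]. \tag{17}$$

For $\psi=\bar\Phi$, the expression multiplied by $\Lambda$ in (3) equals $g^+$. This includes $x=1$, where $g(1)=-d$. Hence (14) and (17) show that $\bar\Phi$ satisfies (3).

#### A.3 Verification

Using only (14), we show that every admissible control satisfies

$$\phi(x,\eta)=\bar\Phi(x)+\mathbb E^x\sum_{k\ge1}e^{-\delta\tau_k}\,g(X_{\tau_k})\big(\chi_{\{X_{\tau_k}\le\bar x\}}-\chi_{\{\eta_k>0\}}\big). \tag{18}$$

This will finish the proof: each summand is nonnegative by (17), and each vanishes for the control (5).

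List the floods and observations together as $T_1<T_2<\cdots$, and put $T_0=0$. Let $Z_n$ be the storage on $(T_n,T_{n+1})$, and let $\mathcal G_n$ be the full history through $T_n$. If $T_n$ is the observation $\tau_k$, set

$$C_n=c\eta_k+d\chi_{\{\eta_k>0\}},\qquad \Delta_n=g(Z_{n-1})\big(\chi_{\{Z_{n-1}\le\bar x\}}-\chi_{\{\eta_k>0\}}\big).$$

If $T_n$ is a flood, set $C_n=\Delta_n=0$. Finally, put $W_n=\bar\Phi(Z_n)+C_n-\Delta_n$. At a flood, $W_n=\bar\Phi(Z_n)$. At an observation, the definition of $g$ gives

$$W_n=\bar\Phi(Z_{n-1})-g(Z_{n-1})\chi_{\{Z_{n-1}\le\bar x\}},$$

whichever action is taken.

Given $\mathcal G_n$, the waiting time $S=T_{n+1}-T_n$ is exponential with rate $\lambda+\Lambda$. Independently of $S$, the next event is a flood with probability $\lambda/(\lambda+\Lambda)$. Therefore

$$\mathbb E^x\Big[\int_0^Se^{-\delta s}\chi_{\{Z_n=0\}}\,ds+e^{-\delta S}W_{n+1}\,\Big|\,\mathcal G_n\Big]
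=\frac{\chi_{\{0\}}+\lambda P\bar\Phi+\Lambda\big(\bar\Phi-g\chi_{[0,\bar x]}\big)}{q}(Z_n)=\bar\Phi(Z_n),$$

where the last equality is (14). Multiply by $e^{-\delta T_n}$, take expectations, and sum over $0\le n<N$. The sum telescopes to

$$\bar\Phi(x)=\mathbb E^x\Big[\int_0^{T_N}e^{-\delta s}\chi_{\{X_s=0\}}\,ds+\sum_{n=1}^Ne^{-\delta T_n}(C_n-\Delta_n)+e^{-\delta T_N}\bar\Phi(Z_N)\Big].$$

The quantities $\bar\Phi$, $C_n$, and $\Delta_n$ are uniformly bounded, and $\mathbb E^xe^{-\delta T_n}=(1-\delta/q)^n$ is summable. Letting $N\to\infty$ gives (18) by dominated convergence. ∎

### Appendix B: Proof of Proposition 2

Equations (14), (15), and (18) were derived without uniqueness or (8), so they remain valid.

If (8) fails, then $f'(\bar x)=c$. Since $f'$ is strictly increasing, $g'=c-f'>0$ on $(0,\bar x)$. As $g(\bar x)=0$, it follows that $g<0$ on $(0,\bar x)$. By (14), the left-hand side of (3) equals $-\Lambda g>0$ on this interval, while the right-hand side is zero.

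By (18), $\phi(x,\eta^*)=\bar\Phi(x)$. Let $\eta$ follow the rule (5), except that it does nothing at $\tau_1$ if $0<X_{\tau_1}<\bar x$. For $x\in(0,\bar x)$, (18) gives

$$\phi(x,\eta)-\bar\Phi(x)=\mathbb E^x\big[e^{-\delta\tau_1}g(X_{\tau_1})\chi_{\{0<X_{\tau_1}<\bar x\}}\big]<0,$$

because the first observation precedes the first flood with positive probability. Hence $\Phi(x)<\bar\Phi(x)$.

Finally, $f$ does not depend on $d$. The equation $f'(\bar x)=c$ therefore determines at most one $\bar x$ from $\delta,\lambda,\Lambda,c$, and $H(\bar x)=0$ then determines $d$. ∎

### Appendix C: Proof of Proposition 3

Condition (9) says $H(0)>0$. Since $H(1)<0$, there is a first zero $\bar x\in(0,1)$. By the mean value theorem, $H'(y)<0$ for some $y\in(0,\bar x)$. Since $c-f'$ is decreasing, (15) gives $H'<0$ on $[y,1]$. Thus $\bar x$ is the only zero in $(0,1)$, and $f'(\bar x)>c$. By A.1, the system (6) is uniquely solvable and (8) holds. ∎
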